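# A Short Convergence Proof for the Point Cloud Laplace Operator in $\mathbb{R}^d$

Claude

*Autonomous unpublished manuscript*

## Abstract

Belkin, Sun and Wang constructed a discrete Laplace operator from an arbitrary dense sample of a submanifold of $\mathbb{R}^d$, and proved that it converges uniformly to the Laplace-Beltrami operator on every $C^2$ function. We give a short, self-contained proof of their theorem. One Taylor expansion reduces the operator to moments of a Gaussian on a flat plane. Nothing is integrated over the manifold, so no Jacobian bounds, geodesic distances or continuous approximation theorems are needed. The same argument gives convergence for an $\varepsilon$-sampling whenever the bandwidth satisfies $\varepsilon^{4/3}\ll t\ll 1$, and an example shows that the exponent $4/3$ is optimal.

## 1 Introduction

Many methods in data analysis and geometry processing need the Laplace-Beltrami operator of a manifold that is known only through finitely many points. When the points are not random, the law of large numbers is unavailable, and each point has to be weighted by the volume it represents. The *PCD Laplace operator* of Belkin, Sun and Wang [3] obtains these weights locally: it fits a plane at a data point, projects the nearby data onto it, and triangulates the projection. Their main theorem says that density of the sample alone guarantees convergence.

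In this paper we show that the analysis can be carried out in the fitted plane, where the algorithm itself works. Most of the differential geometry then drops out.

**Prior work.** The proof in [3] follows the approach of [2] for meshes and passes through two intermediate objects. The discrete sum is compared with an integral over the fitted plane. That integral is compared with an integral over the manifold, whose limit is supplied by a theorem of Belkin and Niyogi [1]. The middle comparison needs a quadratic bound on a Jacobian. This in turn uses principal angles and a sharpening of the tangent variation bound of Niyogi, Smale and Weinberger [12]. The continuous Gaussian operator is also analyzed in [5, 8]. Other deterministic weights have been studied for integration [11], for a symmetrizable Laplacian on surfaces [10], and for digital surfaces [4]. These works concern different operators, and we know of no other proof of the theorem of [3].

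Several of our ingredients are borrowed. The fitted plane goes back to Giesen and Wagner [7], and Lemma 3.1 is Federer's inequality [6]. Coifman and Lafon [5] use projection to the tangent plane as coordinates for kernel integrals, and Guérin, Nguyen and Tran [9], among others, expand the function in the ambient space. Extending a function constantly along normals is the basis of the closest point method [13]. Identifying the limit of a graph Laplacian from its first two moments is the approach of Ting, Huang and Jordan [14].

**Contributions.**

1. We prove the theorem of [3] for the same operator, in every dimension and codimension, for all $C^2$ functions, and uniformly over all samples. No lemma of [1], [3] or [12] is assumed.
2. The proof has no counterpart to the Jacobian estimate, the principal angle decomposition, the sharpened tangent variation bound, the comparison of geodesic and Euclidean distances, or the Belkin-Niyogi theorem. The analysis of the fitted plane becomes one triangle inequality.
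3. As a by-product, the discretization error improves from $O(\varepsilon/t^2)$ to $O(\varepsilon^2/t^{3/2})$.

The main idea is as follows. The points that matter lie at distance about $h=\sqrt t$ from the base point, and their offset $n$ from the fitted plane has size $O(h^2)$. The operator divides by $h^2$, so this offset looks significant. However, $n$ is orthogonal to the plane, so it enters the kernel only through $\|n\|^2$. It is also almost orthogonal to the gradient of the function, so it changes the function only by $o(h^2)$. Hence $n$ can be deleted from every term, which leaves a quadrature formula for a Gaussian times a quadratic polynomial.

## 2 The Algorithm

### 2.1 Problem Definition

Let $M\subset\mathbb{R}^d$ be a smooth compact submanifold of dimension $k\ge1$ without boundary, and let $\rho>0$ be its reach. Thus every point $u$ with $d(u,M)<\rho$ has a unique closest point $\mathrm{cp}(u)$ in $M$. Write $T_q$ for the tangent space at $q$, and $\Delta_M=\mathrm{div}\,\nabla_M$. A finite set $P\subset M$ is an *$\varepsilon$-sampling* if every point of $M$ is within distance $\varepsilon$ of $P$. The operator $\mathrm L_P^t$, which depends on a fixed patch radius $\delta$, is recalled in Section 2.2. The norm $\|\cdot\|_\infty$ is the maximum over $P$.

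**Theorem 2.1 (Belkin, Sun and Wang [3])** *Fix $0<\delta\le\rho$ and $\xi>0$, and put $t(\varepsilon)=\varepsilon^{1/(2+\xi)}$. Every $f\in C^2(M)$ satisfies*
$$\lim_{\varepsilon\to0}\ \sup_{P}\ \big\|\mathrm L_P^{t(\varepsilon)}f-\Delta_Mf\big\|_\infty=0,$$
*where $P$ ranges over the $\varepsilon$-samplings of $M$.*

Compactness and the absence of boundary are implicit in [3]. A finite sample forces $M$ to be bounded. On an open or closed interval the statement fails, since for $f(x)=x$ the operator has order $t^{-1/2}$ at the first sample point.

We will prove a quantitative version. By the tubular neighborhood theorem, $\mathrm{cp}$ is smooth near $M$. Multiplying $f\circ\mathrm{cp}$ by a smooth cutoff equal to $1$ near $M$ gives a compactly supported extension $F\in C^2(\mathbb{R}^d)$ of $f$. Let
$$\omega(s)=\sup_{\|u-v\|\le s}\|D^2F(u)-D^2F(v)\|.$$
Then $\omega(s)\to0$ as $s\to0$. Subdividing a segment shows that $\omega(\lambda s)\le(1+\lambda)\,\omega(s)$ for $\lambda\ge0$.

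**Theorem 2.2** *Fix $0<\delta\le\rho$ and $f\in C^2(M)$. There are $C,\varepsilon_0>0$ such that for every $\varepsilon\le\varepsilon_0$, every $\varepsilon$-sampling $P$ and every $t\in[\varepsilon^2,1]$,*
$$\big\|\mathrm L_P^tf-\Delta_Mf\big\|_\infty\le C\Big(\frac{\varepsilon^2}{t^{3/2}}+\sqrt t+\omega(\sqrt t)\Big).$$

### 2.2 Construction of PCD Laplace Operator

Given an $\varepsilon$-sampling $P$ and $p\in P$, let $P_s$ be the set of sample points within distance $s$ of $p$. The algorithm of [3] has three steps.

**S1: Tangent space approximation.** Put $r=10\varepsilon$. Choose a $k$-plane $\widehat T_p$ through $p$ for which $\max_{x\in P_r}d(x,\widehat T_p)$ is at most twice its minimum over all such planes. Let $\Pi$ be the orthogonal projection onto $\widehat T_p$.

**S2: Local mesh construction.** Let $K_\delta$ be a Delaunay triangulation of $Y=\Pi(P_\delta)$ in $\widehat T_p$. It triangulates the convex hull of $Y$, and the open circumball of each $k$-simplex contains no point of $Y$.

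**S3: Integral approximation.** For $q\in Y$ choose $\Phi(q)\in P_\delta$ with $\Pi(\Phi(q))=q$. Let $K_{\delta/2}$ consist of the $k$-simplices of $K_\delta$ with all vertices within $\delta/2$ of $p$. Writing $\mathrm A(\sigma)$ for volume and $V(\sigma)$ for the vertex set, return
$$\mathrm L_P^tf(p)=\frac1{(4\pi t)^{k/2}\,t}\sum_{\sigma\in K_{\delta/2}}\frac{\mathrm A(\sigma)}{k+1}\sum_{q\in V(\sigma)}e^{-\frac{\|\Phi(q)-p\|^2}{4t}}\big(f(\Phi(q))-f(p)\big).\tag{2.1}$$

**Conventions.** In [3] the radius is written $r=10t^{2+\xi}$, which equals $10\varepsilon$ in Theorem 2.1. There, $\delta<\rho/4$ is also taken so small that $\Phi$ is unique. Our proof allows any $\delta\le\rho$ and any choices in the three steps. Finally, Eqn (2.1) of [3] is printed with the opposite sign, which would give the limit $-\Delta_Mf$. We use the sign that appears in the proof given there.

## 3 Convergence of PCD Laplace Operator

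Fix $p\in P$ and move it to the origin, so that planes through $p$ are linear subspaces. Let $B(s)$ be the closed ball of radius $s$ about the origin. Write $\pi_E$ for the orthogonal projection onto a subspace $E$, and $\pi=\pi_{T_p}$.

Tangent spaces vary continuously and $M$ is compact. So we can fix $b\in(0,\delta/5]$, depending only on $M$ and $\delta$, such that
$$\|\pi_{T_x}-\pi_{T_{x'}}\|\le\tfrac12\quad\text{whenever }x,x'\in M\text{ and }\|x-x'\|\le5b.$$
Assume throughout that $\varepsilon\le\varepsilon_0=\min(b/8,\ \rho/600)$ and that $h=\sqrt t$ lies in $[\varepsilon,1]$. Constants in $O(\cdot)$ depend only on $M$, $\delta$ and $f$.

### 3.1 Approximate Tangent Space

The first lemma is classical. We include a proof to keep the paper self-contained.

**Lemma 3.1 ([6])** *Every $x\in M$ satisfies $\|x-\pi x\|\le\|x\|^2/(2\rho)$.*

*Proof:* Let $N$ be the $d$-manifold of pairs $(q,v)$ with $q\in M$, $v\perp T_q$ and $\|v\|<\rho$. By uniqueness and compactness, $\mathrm{cp}$ is continuous on the open set $\{u: d(u,M)<\rho\}$. Hence $u\mapsto(\mathrm{cp}(u),u-\mathrm{cp}(u))$ is a continuous injection of this set into $N$. Its image is $\{(q,v)\in N:d(q+v,M)=\|v\|\}$. The image is closed in $N$, is open by invariance of domain, and contains every $(q,0)$, so it is all of $N$.

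Thus $\|x-s\nu\|\ge s$ for every unit vector $\nu\perp T_p$ and $0<s<\rho$. Equivalently, $\langle x,\nu\rangle\le\|x\|^2/(2s)$. Let $s\to\rho$ and maximize over $\nu$. ∎

Define the *tilt* of a $k$-dimensional subspace $E$ by
$$\theta(E)=\max\{d(u,E):u\in T_p,\ \|u\|=1\}.$$
Since $d(\cdot,E)$ is a seminorm bounded by $\|\cdot\|$, writing $x=\pi x+(x-\pi x)$ gives
$$d(x,E)\le\theta(E)\|x\|+\frac{\|x\|^2}{2\rho}\qquad(x\in M).\tag{3.2}$$

The next lemma will be used twice, first for $T_p$ and then for $\widehat T_p$.

**Lemma 3.2** *Suppose that $\theta(E)\le1/4$. Then*

*(a) $\|x\|\le2\|\pi_Ex\|$ for all $x\in M\cap B(\delta)$;*

*(b) every $y\in E\cap B(b)$ is within distance $\varepsilon$ of $\pi_E(P_\delta)$.*

*Proof:* For $\|x\|\le\delta\le\rho$, Eqn (3.2) gives $d(x,E)\le\frac34\|x\|$. Part (a) follows by Pythagoras.

For (b), let $x$ minimize $\|\pi_Ex-y\|^2$ over $M\cap B(5b)$. Comparison with the origin gives $\|\pi_Ex\|\le2\|y\|$, so $\|x\|\le4b$ by (a). Thus $x$ is a local minimum on $M$, and $\pi_Ex-y$ is orthogonal to $\pi_E(T_x)$. Every unit vector $u\in T_x$ has
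$$d(u,E)\le\|u-\pi u\|+d(\pi u,E)\le\tfrac12+\tfrac14<1,$$
so $\pi_Eu\neq0$. Hence $\pi_E(T_x)=E$, and therefore $\pi_Ex=y$. A sample point within $\varepsilon$ of $x$ belongs to $P_\delta$ and projects to within $\varepsilon$ of $y$. ∎

**Lemma 3.3** *The tilt $\theta=\theta(\widehat T_p)$ satisfies $\theta\le150\,\varepsilon/\rho\le1/4$.*

*Proof:* By Lemma 3.1, all points of $P_r$ are within $50\varepsilon^2/\rho$ of $T_p$. By S1, they are within $100\varepsilon^2/\rho$ of $\widehat T_p$.

Take a unit vector $u\in T_p$ with $d(u,\widehat T_p)=\theta$. Lemma 3.2 for $E=T_p$ provides $x\in P_\delta$ with $\|2\varepsilon u-\pi x\|\le\varepsilon$ and $\|x\|\le2\|\pi x\|\le6\varepsilon$. In particular $x\in P_r$. Apply $d(\cdot,\widehat T_p)$ to the decomposition $2\varepsilon u=(2\varepsilon u-\pi x)+(\pi x-x)+x$, whose first term lies in $T_p$:
$$2\varepsilon\theta\le\varepsilon\theta+50\varepsilon^2/\rho+100\varepsilon^2/\rho.\qquad∎$$

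### 3.2 Approximate Gaussian Moments

By Lemmas 3.2(b) and 3.3, every point of $\widehat T_p\cap B(b)$ is within $\varepsilon$ of $Y$. This subsection takes place in $\widehat T_p$ and uses no other fact about $M$. Call a $k$-simplex of $K_\delta$ *central* if it meets $D=\widehat T_p\cap B(b/2)$.

**Lemma 3.4** *The central simplices cover $D$, have diameter at most $4\varepsilon$, and belong to $K_{\delta/2}$.*

*Proof:* Let $y\in D$. Any open ball in $\widehat T_p$ of radius $2\varepsilon$ with $y$ in its closure has its center in $B(b)$, and so contains a point of $Y$.

If $y$ were outside the convex hull of $Y$, a separating half-space would contain such a ball missing $Y$. So the hull contains $D$, and the central simplices cover $D$. If a $k$-simplex containing $y$ had circumradius at least $2\varepsilon$, shrinking its open circumball towards $y$ would again give such a ball missing $Y$. So central simplices have diameter at most $4\varepsilon\le b/2$, and lie in $B(b)\subset B(\delta/2)$. ∎

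Let $G(z)=(4\pi)^{-k/2}e^{-\|z\|^2/4}$ be the Gaussian density on $\widehat T_p$ with mean $0$ and covariance $2I$. For a polynomial $Q$ on $\widehat T_p$, set
$$S(Q)=\sum_{\sigma\in K_{\delta/2}}\frac{\mathrm A(\sigma)}{(k+1)h^k}\sum_{q\in V(\sigma)}G(q/h)\,Q(q/h).$$

**Lemma 3.5** *If $Q$ has degree at most $6$ and coefficients $O(1)$ in orthonormal coordinates, then*
$$S(Q)=\int_{\widehat T_p}G(z)Q(z)\,dz+O\big(\varepsilon^2/h^2+h^2\big).$$

*Proof:* Put $g=GQ$, so that $|g(z)|+\|D^2g(z)\|=O(e^{-\|z\|})$. Let $\ell_\sigma$ be the affine function that agrees with $g$ at the vertices $z_0,\dots,z_k$ of the scaled simplex $\sigma/h$. The mean of an affine function over a simplex equals its mean over the vertices, so
$$S(Q)=\sum_{\sigma\in K_{\delta/2}}\int_{\sigma/h}\ell_\sigma.$$

For central $\sigma$ we use the standard linear interpolation estimate. Write $z\in\sigma/h$ as a convex combination $\sum\lambda_iz_i$, and expand each $g(z_i)$ about $z$. The linear terms cancel because $\sum\lambda_i(z_i-z)=0$. Since $\|z_i-z\|\le4\varepsilon/h\le4$,
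$$\ell_\sigma(z)-g(z)=\sum_i\lambda_i\big(g(z_i)-g(z)\big)=O\big(\varepsilon^2h^{-2}e^{-\|z\|}\big).$$
Integrated over all the scaled central simplices, this error is $O(\varepsilon^2/h^2)$.

Outside these simplices $\|z\|>b/(2h)$, so the integral of $|g|$ there is $O(e^{-b/(4h)})$. The non-central simplices have all their vertices outside $B(b/2)$. They lie in $B(\delta)$, so their total volume is $O(1)$, and they contribute $O(h^{-k}e^{-b/(2h)})$ to $S(Q)$. Both of these errors are $O(h^2)$. ∎

### 3.3 Proof of Theorem 2.1

**Proof of Theorem 2.2.** Let $a=\nabla F(0)$ and $H=D^2F(0)$, and let $e_1,\dots,e_k$ be an orthonormal basis of $T_p$. The normal derivatives of $F$ vanish on $M$, so $\nabla F=\nabla_Mf$ along $M$. Taking the divergence on $M$ gives
$$a\in T_p,\qquad\Delta_Mf(p)=\sum_i\langle He_i,e_i\rangle=\mathrm{tr}(H\pi).\tag{3.3}$$

Consider one vertex $q$ in Eqn (2.1), and write
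$$x=\Phi(q)=hz+n,\qquad z=q/h\in\widehat T_p,\qquad n\perp\widehat T_p.$$
Put $R=(1+\|z\|^2)^{1/2}$ and $\eta=h+\omega(h)$. Lemma 3.3 gives $\theta=O(h)$, and Lemma 3.2(a) gives $\|x\|\le2hR$. Hence $\|n\|=O(h^2R^2)$ by Eqn (3.2). Since $a\in T_p$ and $n\perp\widehat T_p$,
$$|\langle a,n\rangle|\le d(a,\widehat T_p)\,\|n\|\le\theta\,\|a\|\,\|n\|=O(h^3R^2).$$
Also,
$$\langle Hx,x\rangle-h^2\langle Hz,z\rangle=\langle Hn,\,x+hz\rangle=O(h^3R^3).$$
By Taylor's formula, $F(x)-F(0)$ differs from $\langle a,x\rangle+\frac12\langle Hx,x\rangle$ by at most $\|x\|^2\omega(\|x\|)=O(h^2\omega(h)R^3)$. Dividing by $t=h^2$, we obtain
$$\frac{f(x)-f(p)}t=\frac{\langle a,z\rangle}h+\frac12\langle Hz,z\rangle+O(\eta R^3).\tag{3.4}$$

For the kernel, Pythagoras and the inequality $0\le1-e^{-s}\le s$ for $s\ge0$ give
$$(4\pi)^{-k/2}e^{-\frac{\|x\|^2}{4t}}=G(z)\,e^{-\frac{\|n\|^2}{4t}}=G(z)\big(1+O(h^2R^4)\big).\tag{3.5}$$
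The left side of Eqn (3.4) is $O(R/h)$ because $F$ is Lipschitz. So when Eqns (3.4) and (3.5) are multiplied, the error in the kernel contributes only $G(z)\,O(hR^5)$, and
$$(4\pi)^{-k/2}e^{-\frac{\|x\|^2}{4t}}\,\frac{f(x)-f(p)}t=G(z)\Big[\frac{\langle a,z\rangle}h+\frac12\langle Hz,z\rangle+O(\eta R^6)\Big].$$
This holds at every vertex with the same constant. Summing with the nonnegative weights $\mathrm A(\sigma)/((k+1)h^k)$ yields
$$\mathrm L_P^tf(p)=\frac1h\,S\big(\langle a,z\rangle\big)+S\big(\tfrac12\langle Hz,z\rangle\big)+O(\eta)\,S(R^6).$$
The three arguments of $S$ are polynomials covered by Lemma 3.5. Their integrals against $G$ are $0$, $\mathrm{tr}(H\Pi)$ and $O(1)$, respectively. Therefore
$$\mathrm L_P^tf(p)=\mathrm{tr}(H\Pi)+O\big(\varepsilon^2/h^3+\eta\big).$$

Finally, the squared Frobenius norm of $\Pi-\pi$ is
$$2k-2\,\mathrm{tr}(\Pi\pi)=2\sum_i d(e_i,\widehat T_p)^2\le2k\theta^2.$$
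So $\mathrm{tr}(H\Pi)=\mathrm{tr}(H\pi)+O(h)=\Delta_Mf(p)+O(h)$ by Eqn (3.3). No constant depends on $p$, $P$, $\varepsilon$ or $t$, which proves the theorem. ∎

**Proof of Theorem 2.1.** For $\varepsilon\le1$, the value $t=\varepsilon^{1/(2+\xi)}$ lies in $[\varepsilon^{1/2},1]$. Thus Theorem 2.2 applies for all small $\varepsilon$, and $\varepsilon^2/t^{3/2}\le\varepsilon^{5/4}$. Since $t\to0$ as $\varepsilon\to0$, all three error terms tend to $0$, uniformly in $P$. ∎

**Rate of convergence.** Keep $r=10\varepsilon$ and let $t$ vary freely. Theorem 2.2 gives convergence whenever $t\to0$ and $t/\varepsilon^{4/3}\to\infty$. If $f\in C^3(M)$, then $\omega(s)=O(s)$, and the choice $t=\varepsilon$ gives error $O(\varepsilon^{1/2})$. The rate stated in [3] is $O(\varepsilon^{1/5})$.

## 4 An Example

Convergence can fail at $t=\varepsilon^{4/3}$. Let $M$ be a smooth closed plane curve that coincides with the first coordinate axis near $p=0$, and take $\delta$ so small that $M\cap B(2\delta)$ is a segment. Let $f$ be the first coordinate, so that $\Delta_Mf(p)=0$. Choose an $\varepsilon$-sampling whose points in $B(\delta)$ are those of the form $-j\varepsilon$ or $2j\varepsilon$, with $j=0,1,2,\dots$

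Then $\widehat T_p$ is the axis. Put $g(z)=zG(z)$ and $\tau(s)=s\sum_{j\ge1}g(js)$. Since $g$ is odd, Eqn (2.1) becomes, up to exponentially small tails,
$$\mathrm L_P^tf(p)=\frac{\tau(2\varepsilon/h)-\tau(\varepsilon/h)}h .$$
The Euler-Maclaurin formula gives $\tau(s)=\int_0^\infty g-\frac{s^2}{12}g'(0)+O(s^4)$, where $g'(0)=1/(2\sqrt\pi)$. With $h=\varepsilon^{2/3}$ we get
$$\mathrm L_P^tf(p)=-\frac1{8\sqrt\pi}\,\frac{\varepsilon^2}{t^{3/2}}+o(1)\ \longrightarrow\ -\frac1{8\sqrt\pi}\ne0 .$$

## 5 Discussion

Each step of the algorithm enters the proof through one property. Step S1 supplies a plane of tilt $O(\sqrt t)$, step S2 supplies simplices of diameter $O(\varepsilon)$ near $p$, and step S3 supplies nonnegative weights that integrate affine functions exactly on each simplex. The shape of the simplices and the separation of the sample points play no role.

The obstruction in Section 4 is the first moment $S(\langle a,z\rangle)$, whose error is the only one divided by $h$. It would be interesting to find a simple correction of the weights that cancels this moment while keeping them nonnegative, since that should allow smaller bandwidths.
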